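# The Detection Boundary for Linear Operator Constraints under Arbitrary Patterns of Incomplete Functional Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax detection boundary is determined for linear operator constraints in function-on-scalar regression when each response is available only on its own window, either continuously or at random times with measurement error. A window may be any union of a bounded number of intervals. The result is non-asymptotic and holds for every configuration of windows, with unknown error covariance and no lower bound on the coverage of the domain. The boundary is an explicit packing functional of one set function, the number of distinct subjects observed in a set. The upper and lower bounds agree up to constants for continuously observed fragments, and whenever the sampling frequencies have a bounded number of orders of magnitude. They always agree up to a factor $(\log n)^{5/4}$. Consequences include a necessary and sufficient condition for root-$n$ testing and the exact rates for snippets and staggered entry. We also show that every test based on the pointwise least-squares estimator can miss the boundary by a power of $n$.

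## 1 Introduction

We determine how large the violation of a linear constraint must be before it can be detected from incomplete functional responses. The model is

$$Y_i(t)=\mathbf X_i^\top\boldsymbol\beta(t)+\mathbf Z_i^\top\boldsymbol\alpha(t)+\epsilon_i(t)\qquad(t\in[0,1],\ i=1,\dots,n),\tag{1.1}$$

with $\mathbf X_i\in\mathbb R^p$ and $\mathbf Z_i\in\mathbb R^q$. Subject $i$ is followed only on a window $\mathscr I_i\subset[0,1]$. The null hypothesis is

$$H_0:\ \mathcal C\boldsymbol\beta=\mathbf 0\tag{1.2}$$

for a bounded linear operator $\mathcal C$. The main example is the shape constraint $\mathcal C=\mathcal I-\mathcal L$, where $\mathcal L$ projects each coefficient onto a finite-dimensional space of trends.

Park, Han and Simpson [1] posed this problem for partially observed curves, for discrete noisy observations, and for the composition of the two. They derived the limit law and local power of an $L^2$ statistic built from pointwise least squares. Their theory has three restrictions.

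- The coverage $\Pr(t\in\mathscr I_i)$ must be bounded away from zero. This fails when subjects enter a study at continuously distributed times.
- Discretely observed curves need $n^\theta$ points each, with $\theta>5/3$.
- For the composition, the indicator $\delta$ of the window must satisfy $\Pr\{\delta(t)\ne\delta(t')\}\le C|t-t'|^{\mu}$ with $\mu>2$. Subdividing $[t,t']$ into $k$ steps bounds this probability by $Ck^{1-\mu}\to0$, so the condition excludes proper fragments.

They give no lower bound, which leaves open what the missing segments actually cost.

Estimation and reconstruction for fragments are studied in [2, 4, 5], and inference procedures in [3, 6, 7]. When all subjects are sampled over the whole domain, optimal estimation rates and weights are given in [8, 9], and a goodness-of-fit test in [10]. The closest minimax result we know is that of Mostafaiy and Dawood [11]. They test a specified mean, with all times drawn from one density bounded below, and obtain the separation rate $(nm)^{-2s/(4s+1)}\vee n^{-1/2}$. Here $s$ is the smoothness and $m$ is the harmonic mean of the numbers of observations. Inhomogeneous designs have been treated for estimation from independent observations [13]. To our knowledge, no detection boundary was known for fragments with uneven or vanishing coverage.

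Our main contribution is a single formula, (2.2) below, for the boundary under every design of windows and sampling frequencies. The coverage function alone does not determine it. What matters is how many *distinct* subjects are seen in each set. The optimal test first shares out the influence of each subject over its window by linear programming. It then uses an estimated covariance to choose, direction by direction, among several weighted estimators.

Several ingredients are classical. The random-sign prior is Ingster's [12], and the inner product of independent estimates is used as in [14]. The linear program is bounded by Edmonds' greedy rule [15], and it is related to Artstein's theorem on selections of random sets [16]. Lemma A.1 is a variant of the trace inequalities in [17, 18].

Section 2 states the results and constructs the test. Section 3 evaluates the boundary for specific designs, and Section 4 concludes. The proofs are in the Appendix.

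## 2 Main results

### 2.1 Partial filtering and discrete sampling

The *design* is a known list $(\mathscr I_i,N_i)_{i\le n}$ with $N_i\in\{1,2,\dots,\infty\}$. It is deterministic until Section 2.4.

If $N_i=\infty$, then $Y_i(t)$ is recorded for every $t\in\mathscr I_i$. If $N_i<\infty$, times $T_{i1},\dots,T_{iN_i}$ are drawn from an unknown density $\lambda$ on $[0,1]$. The pair $(T_{im},Y_i(T_{im})+\varepsilon_{im})$ is then recorded whenever $T_{im}\in\mathscr I_i$. We write $Y_i^*$ for the recorded values in both cases.

Put $\mathbf D_i=(\mathbf X_i^\top,\mathbf Z_i^\top)^\top$, $\boldsymbol\theta=(\boldsymbol\beta^\top,\boldsymbol\alpha^\top)^\top$ and $d=p+q$. Fix $s\ge1$, $R>0$, $J\ge1$ and $\kappa\ge\max(3,d)$, and let $r=\lceil s\rceil$.

- **C1:** Each $\mathscr I_i$ is a union of at most $J$ intervals. Single points count as intervals.
- **C2:** All $\mathbf D_i,\epsilon_i,T_{im},\varepsilon_{im}$ are mutually independent. Moreover $\kappa^{-1}\le\lambda\le\kappa$, $E\|\mathbf D_i\|^8\le\kappa$ and $E\mathbf D_i\mathbf D_i^\top\succeq\kappa^{-1}I$.
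- **C3:** Each $\epsilon_i$ is a centered, jointly measurable process with $\sup_tE\epsilon_i(t)^4\le\kappa$. The $\varepsilon_{im}$ are identically distributed and centered, with $E\varepsilon_{im}^4\le\kappa$.
- **C4:** Each component $f$ of $\boldsymbol\theta$ satisfies $\|f\|_\infty\le R$ and $|f^{(r-1)}(t)-f^{(r-1)}(t')|\le R|t-t'|^{s-r+1}$.

The laws of $\mathbf D_i$ and $\epsilon_i$ are unknown and may vary with $i$. The errors need not be smooth. We let $\mathcal C$ map $L^2([0,1];\mathbb R^p)$ into a real Hilbert space and normalize $\|\mathcal C\|\le1$. The lower bound also uses the following condition.

- **C5:** There are a unit vector $\mathbf u\in\mathbb R^p$, a finite-dimensional space $\mathcal V\subset L^2$ and $c_0>0$ such that $\|\mathcal C(f\mathbf u)\|\ge c_0\|f\|$ for all $f\perp\mathcal V$.

Shape constraints, nonzero pointwise contrasts, and shape constraints on contrasts all satisfy C5. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $(s,R,J,\kappa,d)$.

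### 2.2 The detection boundary

For $B\subset[0,1]$, with Lebesgue measure $|B|$, define

$$\pi_i(B)=\begin{cases}\min\{1,\,N_i|\mathscr I_i\cap B|\},&N_i<\infty,\\ \mathbf 1\{\mathscr I_i\cap B\neq\emptyset\},&N_i=\infty,\end{cases}\qquad \mathsf n(B)=\sum_{i=1}^n\pi_i(B).\tag{2.1}$$

Up to constants, $\mathsf n(B)$ is the expected number of subjects recorded at least once in $B$. Each $\pi_i$ is monotone and subadditive.

Dyadic intervals are taken half-open, with the point 1 added to the rightmost one. A *patch* is a pair $(B,h)$, where $B$ is a nonempty union of dyadic intervals of length $h$. A *packing* is a finite family of patches $(B_l,h_l)$ with disjoint sets $B_l$. Define

$$\boxed{\ \rho_n^2=\sup\Big\{\sum_l h_l^{2s}|B_l|\ :\ \sum_l h_l^{4s}\,\mathsf n(B_l)^2\le1\Big\}\ }\tag{2.2}$$

where the supremum is over packings.

Let $\bar N_i$ be the largest power of two not exceeding $\min(N_i,n)$, and let $G$ be the number of distinct values among the $\bar N_i$. Thus $G\le1+\log_2n$.

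Fix $\alpha_0\in(0,1/2)$. The detection boundary $\Delta_n^*$ is the infimum of those $\Delta$ for which some, possibly randomized, test of (1.2) against $\|\mathcal C\boldsymbol\beta\|\ge\Delta$ has both error probabilities at most $\alpha_0$, uniformly under C2–C4.

**Theorem 2.1.** *Suppose C5 holds. For every $n$ and every design satisfying C1,*

$$c\,\rho_n\ \le\ \Delta_n^*\ \le\ C\,G^{5/4}\rho_n,$$

*where $c,C>0$ depend only on $(s,R,J,\kappa,d,\alpha_0,c_0,\dim\mathcal V)$. The upper bound does not need C5. The lower bound holds even when the $\epsilon_i$ are i.i.d. Gaussian with a suitable known covariance.*

**Remark 1.** For continuously observed fragments, and for fragments sampled with a common $N$, we have $G=1$. Then $\Delta_n^*\asymp\rho_n$ whatever the windows are. The same holds when the $N_i$ are bounded, or fall into a bounded number of groups of comparable values.

**Remark 2.** A signal that oscillates at scale $h$ has amplitude of order at most $h^s$. On a patch the error can oscillate in step with the signal. Each subject then contributes one observation to the patch, however often it is measured there. The constraint in (2.2) says that these contributions together are too weak to detect.

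### 2.3 The test statistic

#### 2.3.1 Allocation of subjects

Put $\tau=G^{1/4}\rho_n$ and $\eta(h)=h^{1-2s}/\tau^2$. Let $r_0$ be the least power of two with $r_0\ge2r$. The *atoms* of a dyadic interval $P$ are its $r_0$ dyadic subintervals of length $h_P=|P|/r_0$. Write $\eta_P=\eta(h_P)$ and

$$\Phi_P(x)=\sum_{i:\ \mathscr I_i\supset P}\min(\bar N_ih_P,\,x)\qquad(x\in[0,1]).$$

**Proposition 2.2.** *Assume C1. There is a constant $c_1\in(0,1]$ such that, if $\tau\le c_1$, there exist a finite dyadic partition $\mathcal P$ of $[0,1]$, numbers $m_P$, and weights $g_{ia}\ge0$ indexed by the atoms $a$ of its cells, with the following properties.*

1. *$\sum_{P\in\mathcal P}|P|^{2s+1}\lesssim\tau^2$.*
2. *$g_{ia}\lesssim\pi_i(a)$, $\ \sum_ag_{ia}\lesssim1$, and $\sum_ig_{ia}=m_P$ for each atom $a$ of $P$.*
3. *$m_P\ge\sqrt{\eta_Ph_P}$, and $2\{m_P+\Phi_P(x)\}\ge\sqrt{\eta_Px}$ for all $x\in[0,1]$.*

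Each subject has bounded total weight, which limits the harm that within-subject correlation can do. If $\tau>c_1$, the problem is trivial and we set the test statistic to zero.

#### 2.3.2 Estimation of the regression coefficients

Let $N^{(1)}<\dots<N^{(G)}$ be the values of the $\bar N_i$, and put $N^{(0)}=0$. For $j=0,\dots,G$ and each atom $a$ of $P\in\mathcal P$, set

$$x_{Pj}=\min(1,N^{(j)}h_P),\qquad m_{Pj}=m_P+\Phi_P(x_{Pj}),$$

$$v_{iPj}=\mathbf 1\{\mathscr I_i\supset P\}\min(\bar N_ih_P,x_{Pj}),\qquad w_{iaj}=\frac{g_{ia}+v_{iPj}}{m_{Pj}}.$$

Then $\sum_iw_{iaj}=1$, $\ v_{iPj}\le\pi_i(a)$ and $w_{iaj}\lesssim\pi_i(a)/m_{Pj}$.

Define measures $\nu_{ia}$ as follows. If $\pi_i(a)=0$, put $\nu_{ia}=0$. Otherwise, when $N_i=\infty$, let $\nu_{ia}$ be any fixed probability measure on $\mathscr I_i\cap a$. When $N_i<\infty$, let it put mass $1/(N_i|\mathscr I_i\cap a|)$ on each recorded time in $a$.

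Let $\boldsymbol\varphi_P$ be a basis of the polynomials of degree less than $r$ with $|P|^{-1}\int_P\boldsymbol\varphi_P\boldsymbol\varphi_P^\top=I$, and put $\mathbf f_{iP}=\mathbf D_i\otimes\boldsymbol\varphi_P$. We identify an $\mathbb R^d$-valued piecewise polynomial having coefficients $\vartheta_P$ with the vector $(|P|^{1/2}\vartheta_P)_{P\in\mathcal P}$. This identification is an $L^2$ isometry.

Assign the subjects independently and uniformly to three folds $\mathcal F_0,\mathcal F_1,\mathcal F_2$, and define

$$\hat H_{Pj}^{(k)}=3\sum_{i\in\mathcal F_k}\sum_{a\subset P}w_{iaj}\int\mathbf f_{iP}\mathbf f_{iP}^\top\,d\nu_{ia},\qquad \hat\vartheta_{Pj}^{(k)}=3\hat K_{Pj}^{(k)}\sum_{i\in\mathcal F_k}\sum_{a\subset P}w_{iaj}\int\mathbf f_{iP}Y_i^*\,d\nu_{ia}.$$

Here $\hat K_{Pj}^{(k)}$ is the inverse of $\hat H_{Pj}^{(k)}$ if $\hat H_{Pj}^{(k)}\succeq c_*I/2$, and is zero otherwise. The constant $c_*$ is given in (A.9). Let $\hat{\boldsymbol\theta}_j^{(k)}$ be the resulting piecewise polynomial. A larger $j$ gives a smaller bound on the pointwise variance, but allows stronger correlation between distant cells.

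#### 2.3.3 Combining the estimators

Fold 0 is used to find the directions in which that correlation is harmful. Let $\mathbf y_{ij}$ be the vector with $P$-block

$$\mathbf y_{ij,P}=|P|^{1/2}\frac{v_{iPj}}{m_{Pj}}\sum_{a\subset P}\int\mathbf f_{iP}Y_i^*\,d\nu_{ia}.$$

Let $\hat\Gamma_j$ be $3\sum_{i\in\mathcal F_0}\mathbf y_{ij}\mathbf y_{ij}^\top$ with its diagonal blocks replaced by zero. With $\hat K_j=\bigoplus_P\hat K^{(0)}_{Pj}$, put

$$\hat V_j=\hat K_j\hat\Gamma_j\hat K_j,\qquad W_j=\bigoplus_P\frac{|P|}{m_{Pj}}I.$$

For $j\ge1$, let $M_j$ be the orthogonal projection onto the positive eigenspace of $\hat V_j-W_{j-1}$. For $k=1,2$, define

$$\tilde{\boldsymbol\theta}_0^{(k)}=\hat{\boldsymbol\theta}_0^{(k)},\qquad\tilde{\boldsymbol\theta}_j^{(k)}=M_j\tilde{\boldsymbol\theta}_{j-1}^{(k)}+(I-M_j)\hat{\boldsymbol\theta}_j^{(k)}.$$

Let $\tilde{\boldsymbol\beta}^{(k)}$ consist of the first $p$ components of $\tilde{\boldsymbol\theta}_G^{(k)}$. The test statistic is

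$$\hat T_n=\big\langle\mathcal C\tilde{\boldsymbol\beta}^{(1)},\ \mathcal C\tilde{\boldsymbol\beta}^{(2)}\big\rangle.$$

**Theorem 2.3.** *Assume C1–C4 and put $\delta_n=G^{5/4}\rho_n$. Then*

$$E\big|\hat T_n-\|\mathcal C\boldsymbol\beta\|^2\big|\lesssim\delta_n\big(\|\mathcal C\boldsymbol\beta\|+\delta_n\big).$$

We reject $H_0$ when $\hat T_n>C_1\delta_n^2$. By Markov's inequality the level is $O(1/C_1)$. If $\|\mathcal C\boldsymbol\beta\|\ge C_2\delta_n$ with $C_2^2\ge2C_1\ge1$, the type II error is $O(1/C_2)$. This gives the upper bound in Theorem 2.1.

### 2.4 Random windows and power considerations

Now let the pairs $(\mathscr I_i,N_i)$ be random, independent of each other and of all other variables, and satisfy C1. Theorem 2.1 applies conditionally on the design, so the test does not need its law. Define $\bar\rho_n$ by (2.2) with $\bar{\mathsf n}(B)=E\,\mathsf n(B)$ in place of $\mathsf n(B)$.

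**Corollary 2.4.**

*(i) For each $\epsilon>0$ there is a constant $C$, depending only on $(\epsilon,s)$, such that $\Pr(C^{-1}\bar\rho_n\le\rho_n\le C\bar\rho_n)\ge1-\epsilon$.*

*(ii) Let $N_i=\infty$, and let the windows be i.i.d. copies of a fixed random set $\mathscr I$. Put*

$$\mathfrak D=\sup_{\text{packings}}\ \sum_l\left\{\frac{|B_l|}{\Pr(\mathscr I\cap B_l\ne\emptyset)}\right\}^2.$$

*Then $4^{-s}\mathfrak D^{1/2}\le\liminf_nn\bar\rho_n^2\le\sup_nn\bar\rho_n^2\le\mathfrak D^{1/2}$. Hence $\Delta_n^*=O_P(n^{-1/2})$ under C5 if and only if $\mathfrak D<\infty$.*

Thus $\mathfrak D<\infty$ is the exact replacement for the positivity condition of [1].

## 3 Examples

**Corollary 3.1 (Snippets).** *Let $\mathscr I_i=[U_i,U_i+\ell_i]$ modulo 1. The $U_i$ are i.i.d. uniform. The lengths $\ell_i\in(0,1]$ are i.i.d. with mean $\ell$ and independent of the $U_i$. Let $N_i=N\le\infty$, with $N\ell_i\ge1$. Then*

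$$\bar\rho_n^2\asymp(nN\ell)^{-4s/(4s+1)}+\min\Big\{\frac1{n\sqrt\ell},\ n^{-4s/(4s+1)}\Big\}.$$

Both $N$ and the law of the lengths may depend on $n$. Each point is covered by about $n\ell$ curves, but the effective sample size for testing is $n\sqrt\ell$. The law of the lengths enters only through its mean. For $\ell=1$ we recover the rate of [11] for balanced designs.

**Corollary 3.2 (Staggered entry).** *Let $N_i=\infty$ and $\mathscr I_i=[U_i,1]$, where $\Pr(U_i\le t)=t^\mu$ with $\mu>0$. For $n\ge2$, with constants depending also on $\mu$,*

$$\bar\rho_n^2\asymp\begin{cases}n^{-1},&\mu<1,\\ n^{-1}\sqrt{\log n},&\mu=1,\\ n^{-(2s+1)/(2s+\mu)},&\mu>1.\end{cases}$$

Uniform entry times are the critical case. Under them no test is uniformly powerful at the root-$n$ scale.

**Corollary 3.3 (Long and short fragments).** *Consider the mean model, with $p=1$, $q=0$, $X_i=1$ and $N_i=\infty$, under C5. Suppose that $n_1$ curves are complete, where $1\le n_1\le n/2$, and that the other windows partition $[0,1]$ into equal intervals. Then*

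$$\rho_n^2\asymp\min\{(nn_1)^{-1/2},\ n^{-4s/(4s+1)}\}.$$

*Every test that is a function of the pointwise least-squares estimator, including that of [1], needs a squared separation of order at least $1/n_1$.*

Take $s=1$ and $n_1\asymp n^{4/5}$. The complete curves alone have squared boundary $n^{-4/5}$, and so do the short fragments alone. Pooling them pointwise cannot improve on this, whereas $\hat T_n$ attains $n^{-9/10}$.

## 4 Discussion

The difficulty of testing a linear operator constraint from incomplete curves is governed by the set function $\mathsf n$. Continuous fragments, sparse visits and their composition all enter through it in the same way.

The results have some limitations. When $G$ is unbounded our bounds differ by $G^{5/4}$, and we do not claim that this factor is sharp. The least favourable errors oscillate, so for classes of uniformly smooth errors only the upper bound is asserted. The test uses $s$, and its critical value depends on $(R,\kappa)$ and is conservative. Adaptation to smoothness and a resampling calibration are not addressed here.

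## Appendix A Technical Details

### A.1 Numerical implementation

The value of $\rho_n$ need not be computed. For each $\tau$, the quantity $\Lambda$ in (A.2) is the value of a linear program with $O(n^2)$ variables. The proof of Proposition 2.2 shows that $\Lambda\le C\tau^2$ for every $\tau\ge G^{1/4}\rho_n$. The rest of the argument uses only this inequality and $\tau\gtrsim n^{-1/2}$. One may therefore take the smallest power of two $\tau\ge n^{-1/2}$ for which $\Lambda\le C\tau^2$. The statistic then requires $O(\log n)$ linear programs and $G$ eigendecompositions of dimension $O(n)$.

### A.2 Technical details for Section 2.2

Call the two sums in (2.2) the *gain* and the *cost* of a packing. Halving every $h_l$ divides the gain by $4^s$ and the cost by $16^s$. Hence every packing satisfies

$$\text{gain}\le4^s\rho_n^2\max(1,\text{cost})^{1/2}.\tag{A.1}$$

The single patch $([0,1],1)$ shows that $\rho_n^2\ge4^{-s}/n$.

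#### Proof of the lower bound in Theorem 2.1

Take a packing with cost at most 1 and gain at least $\rho_n^2/2$. Fix a smooth bump supported in $(0,1)$ with supremum norm 1. Divide each dyadic interval $Q\subset B_l$ of length $h_l$ into $1+\dim\mathcal V$ equal parts, and rescale the bump to each part. Some linear combination $\psi_Q$ of these copies is orthogonal to $\mathcal V$ and has largest coefficient 1 in absolute value.

Put $\psi_l=\sum_{Q\subset B_l}\psi_Q$. Then $|\psi_l|\le\mathbf 1_{B_l}$, $\ \psi_l\perp\mathcal V$ and $\|\psi_l\|^2\ge c|B_l|$.

For signs $\sigma_l$ and independent standard normal variables $\xi_{il}$, take

$$\boldsymbol\beta_\sigma=c_2\sum_l\sigma_lh_l^s\psi_l\,\mathbf u,\qquad\boldsymbol\alpha=\mathbf 0,\qquad\epsilon_i=\sum_l\xi_{il}\psi_l.$$

Condition C3 holds. The bumps have disjoint supports, so C4 holds for small $c_2$. By C5, $\|\mathcal C\boldsymbol\beta_\sigma\|\ge c\,c_2\rho_n$.

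Condition on the covariates and times, and let $O_l$ be the set of subjects recorded in $B_l$. The data are a function of the measurement errors and of the variables

$$c_2\sigma_lh_l^s\mathbf X_i^\top\mathbf u+\xi_{il}\qquad(i\in O_l).$$

Put $\mu_l=\sum_{i\in O_l}(\mathbf X_i^\top\mathbf u)^2$. For these variables, the $\chi^2$ divergence of the uniform mixture over $\sigma$ from the law under $\boldsymbol\beta=\mathbf 0$ equals

$$\prod_l\cosh(c_2^2h_l^{2s}\mu_l)-1\le e^Z-1,\qquad Z=\tfrac12c_2^4\sum_lh_l^{4s}\mu_l^2.$$

The conditional total variation distance is therefore at most $\min\{1,\frac12(e^Z-1)^{1/2}\}\le Z^{1/2}$.

Since $\Pr(i\in O_l)\le\kappa\pi_i(B_l)$, we have $E\mu_l^2\lesssim\mathsf n(B_l)^2+\mathsf n(B_l)\lesssim\mathsf n(B_l)^2+1$. Also $\sum_lh_l^{4s}\le\sum_l|B_l|\le1$. Hence $EZ\lesssim c_2^4$. For small $c_2$ the unconditional total variation distance is below $1-2\alpha_0$, and no test has both errors at most $\alpha_0$. ∎

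### A.3 Technical details for Section 2.3

#### Proof of Proposition 2.2

Say that a window *cuts* an interval if it meets the interval without containing it. By C1, a window cuts at most $2J$ members of any family of disjoint intervals.

*Step 1: a linear program.* For a dyadic interval $Q$, define

$$F_Q(x)=\sum_i\min\{\pi_i(Q),x\},\qquad x_Q=\max\big\{x\in[0,1]:F_Q(x)\le\sqrt{\eta(|Q|)x}\big\},$$

$$c_Q=\sqrt{\eta(|Q|)x_Q},\qquad\omega_Q=|Q|^{2s+1}/c_Q.$$

We have $x_Q>0$ because $F_Q(x)\le nx$. If $Q'\subset Q$, then $F_{Q'}\le F_Q$ and $\eta(|Q'|)\ge\eta(|Q|)$. Hence $x_{Q'}\ge x_Q$ and $c_{Q'}\ge c_Q$.

Let $L=\lfloor\log_2n\rfloor$, and let $\mathcal D$ be the set of dyadic intervals of length at least $2^{-L}$. Consider arrays $(b_{iQ})_{Q\in\mathcal D}$ with $0\le b_{iQ}\le\pi_i(Q)$ and $\sum_Qb_{iQ}\le1$. Write $b_Q=\sum_ib_{iQ}$ and

$$\Lambda=\min_b\sum_{Q\in\mathcal D}|Q|^{2s+1}\Big(1-\frac{b_Q}{c_Q}\Big)_+=\min_b\max_{y\in[0,1]^{\mathcal D}}\sum_Qy_Q\big(|Q|^{2s+1}-\omega_Qb_Q\big).\tag{A.2}$$

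We shall prove that $\Lambda\lesssim\tau^2$. By the minimax theorem there is a $y$ such that

$$\Lambda=S_y-\max_b\sum_Qy_Q\omega_Qb_Q,\qquad S_y=\sum_Qy_Q|Q|^{2s+1}.$$

Let each subject fill the intervals in decreasing order of $y_Q\omega_Q$, up to the caps $\pi_i(Q)$, until its total reaches 1. For each $t>0$, subject $i$ then gives the intervals with $y_Q\omega_Q>t$ the total weight $\min\{1,\sum_{y_Q\omega_Q>t}\pi_i(Q)\}$. This is at least $\pi_i$ of their union. Integrating over $t$ gives

$$0\le\Lambda\le S_y-I_y,\qquad I_y=\int_0^\infty\mathsf n\Big(\bigcup\{Q:y_Q\omega_Q>t\}\Big)dt.\tag{A.3}$$

*Step 2: rounding.* For $y_Q>0$, let $\ell_Q$ be the largest dyadic length with $\ell_Q^{2s+1}\le y_Q|Q|^{2s+1}$. Cut $Q$ into dyadic pieces of length $\ell_Q$. Each piece $Q'$ satisfies $\omega_{Q'}\le y_Q\omega_Q$, because $c_{Q'}\ge c_Q$.

Let $\mathcal Q$ be the finite disjoint family of maximal pieces. Let $h(t)$ be the length of its member containing $t$, or zero if there is none. Then $\ell_Q\le\min\{h(t),|Q|\}$ for $t\in Q$. Summing two geometric series gives

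$$S_y\lesssim\int_0^1\sum_{Q\ni t}\frac{\min\{h(t),|Q|\}^{2s+1}}{|Q|}\,dt\lesssim\int_0^1h(t)^{2s}dt=\sum_{Q\in\mathcal Q}|Q|^{2s+1}=:S.$$

Together with (A.3), this yields

$$\Lambda\lesssim S,\qquad\int_0^\infty\mathsf n\Big(\bigcup\{Q\in\mathcal Q:\omega_Q>t\}\Big)dt\le I_y\lesssim S.\tag{A.4}$$

*Step 3: forming a packing.* Discard the members of $\mathcal Q$ shorter than $2^{-L}$. They contribute at most $n^{-2s}\lesssim\rho_n^2$ to $S$.

The *type* of a remaining $Q$ is the set $\{i:\bar N_i|Q|\ge x_Q\}$. There are at most $G+1$ types. Group the intervals by their type and by the integer $k$ with $2^k<\omega_Q\le2^{k+1}$. Put $\tilde n_Q=c_Q/x_Q$. The concavity of $F_Q$ and the definition of $c_Q$ give

$$\mathsf n(Q)=F_Q(1)\le\frac{F_Q(x_Q)}{x_Q}\le\tilde n_Q,\qquad|Q|^{4s}\tilde n_Q=\frac{\omega_Q}{\tau^2}.\tag{A.5}$$

Fix a group and let $A$ be its union. Going from left to right, divide its members into consecutive runs. Extend each run $B$ for as long as

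$$\mathsf n(B)\le2\min_{Q\subset B}\tilde n_Q,$$

where the minimum is over the members of the run. A single interval satisfies this inequality by (A.5). For each run but the last, the union $B^+$ of the run and the next member violates it.

We bound $\mathsf n(B^+)$ by dividing the subjects into three classes.

- A subject outside the type has $\bar N_i|Q|<x_Q\le1$. Hence $\bar N_i<2^L$, so $N_i<2\bar N_i$ and $\pi_i(Q)\le2\min\{\pi_i(Q),x_Q\}$. These subjects contribute at most $2\sum_{Q\subset B^+}c_Q$.
- A subject in the type whose window contains the convex hull of $B^+$ has $\pi_i(Q)\ge x_Q$ for every member $Q$ of $B^+$. The number of such subjects is at most $\min_{Q\subset B^+}F_Q(x_Q)/x_Q$, which is less than $\mathsf n(B^+)/2$.
- Any other subject contributes only if its window cuts the hull, and then it contributes at most $\pi_i(A)$.

The hulls of alternate sets $B^+$ are disjoint, so a window cuts at most $4J$ hulls. Each member lies in at most two sets $B^+$. The last run has $\mathsf n(B)\le\mathsf n(A)$. Therefore

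$$\sum_{\text{runs }B}\mathsf n(B)\le8\sum_{Q\subset A}c_Q+(8J+1)\,\mathsf n(A).$$

Divide each run into patches according to the lengths of its members. By (A.5), the cost of these patches is at most

$$2\max_{Q\subset B}|Q|^{4s}\,\mathsf n(B)^2\lesssim2^k\tau^{-2}\mathsf n(B).$$

Now sum over the groups. The terms $2^kc_Q$ add up to at most $\sum_Q\omega_Qc_Q\le S$. For each type, integrating over $(2^{k-1},2^k]$ shows that the terms $2^k\mathsf n(A)$ add up to at most twice the integral in (A.4).

We have thus built a packing with cost $\lesssim GS/\tau^2$ and gain at least $S-n^{-2s}$. By (A.1),

$$S\lesssim\rho_n^2+\rho_n^2\sqrt{GS}/\tau\le\tau^2+\tau\sqrt S.$$

It follows that $\Lambda\lesssim S\lesssim\tau^2$.

*Step 4: the partition and the weights.* Let $b$ attain the minimum in (A.2). Call $Q$ *served* if $Q\in\mathcal D$ and $b_Q\ge c_Q/2$. Then

$$\sum_{Q\text{ dyadic, not served}}|Q|^{2s+1}\le2\Lambda+\sum_{j>L}2^{-2sj}\lesssim\tau^2.$$

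Call $P$ *regular* if all its atoms are served. If $c_1$ is small enough, $[0,1]$ is regular. Starting from $[0,1]$, bisect a cell whenever both of its halves are regular. The process ends in a partition $\mathcal P$ into regular cells. Each cell $P$ contains an unserved interval of length $|P|/(2r_0)$, which proves property 1.

For each atom $a$ of $P\in\mathcal P$, put

$$b'_{ia}=2b_{ia}+\pi_i(a)\mathbf 1\{\mathscr I_i\text{ cuts }P\}+2h_P\mathbf 1\{\mathscr I_i\supset P\}.$$

Let $b'_a=\sum_ib'_{ia}$, $\ m_P=\min_{a\subset P}b'_a$ and $g_{ia}=b'_{ia}m_P/b'_a$. We have $b'_{ia}\le4\pi_i(a)$ and $\sum_ab'_{ia}\le4+2Jr_0$, which gives property 2.

Let $k_a$ be the sum of $\pi_i(a)$ over the windows that cut $P$. Since $h_P\ge2^{-L}$, we have $F_a(x)\le k_a+2\Phi_P(x)$. If $x\le x_a$, then $\sqrt{\eta_Px}\le c_a\le2b_a$. If $x>x_a$, then $\sqrt{\eta_Px}<F_a(x)$. In either case,

$$\sqrt{\eta_Px}\le2b_a+k_a+2\Phi_P(x)\le b'_a+2\Phi_P(x).$$

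At $x=h_P$ the middle expression equals $b'_a$. Minimizing over $a$ gives both parts of property 3. ∎

The next lemma justifies the choice of the projections $M_j$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A.1.** *Let $U,V\succeq0$, let $\hat V$ be symmetric, and let $M$ project onto the positive eigenspace of $\hat V-U$. Then $\|MUM\|_F$ and $\|(I-M)V(I-M)\|_F$ are both at most*

$$\{\operatorname{tr}(UV)\}^{1/2}+2\|\hat V-V\|_F.$$

*Proof.* For symmetric $A$, put $U\wedge A=U-(U-A)_+$. The positive part is the metric projection onto a convex cone, so $A\mapsto U\wedge A$ is 1-Lipschitz in the Frobenius norm.

Write $U$ and $V$ in blocks along the positive eigenspace of $V-U$ and its complement. Then $U_{11}\preceq V_{11}$, $\ V_{22}\preceq U_{22}$ and $U_{12}=V_{12}$. The blocks of $U\wedge V$ are $U_{11}$, $U_{12}$ and $V_{22}$. Hence

$$\|U\wedge V\|_F^2=\operatorname{tr}U_{11}^2+2\|U_{12}\|_F^2+\operatorname{tr}V_{22}^2\le\operatorname{tr}(UV).$$

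It follows that $\|U\wedge\hat V\|_F\le\{\operatorname{tr}(UV)\}^{1/2}+\|\hat V-V\|_F$. The compressions of $U\wedge\hat V$ by $M$ and by $I-M$ are $MUM$ and $(I-M)\hat V(I-M)$. Replacing $\hat V$ by $V$ in the second costs at most $\|\hat V-V\|_F$. ∎

#### Proof of Theorem 2.3

If $\tau>c_1$, the claim follows from $\|\mathcal C\boldsymbol\beta\|\lesssim1$. Assume from now on that $\tau\le c_1$.

*Step 1: deterministic bounds.* We claim that

$$m_{Pj}\ge\frac{h_P^{1-s}}\tau\ge\frac1\tau,\qquad m_{Pj}^2\ge\frac{\eta_Px_{Pj}}4,\qquad m_{PG}^2\ge\frac{\eta_P}4,\qquad m_{P,j-1}m_{Pj}\ge\frac{\eta_Px_{Pj}}{16}.\tag{A.6}$$

The first three follow from property 3 and $\Phi_P(x_{PG})=\Phi_P(1)$. For the last, take $x=x_{Pj}m_{P,j-1}/m_{Pj}\le x_{Pj}$. The function $\Phi_P$ is nondecreasing, and it is affine on $[x_{P,j-1},x_{Pj}]$. Hence

$$m_P+\Phi_P(x)\le m_{P,j-1}+m_{Pj}\,x/x_{Pj}=2m_{P,j-1}.$$

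Property 3 gives $\eta_Px\le16m_{P,j-1}^2$, which is the claim.

Property 1, (A.6), the assumption $s\ge1$ and the Cauchy–Schwarz inequality now give

$$\sum_P\frac{|P|^2}{\eta_P}\lesssim\tau^4,\qquad\sum_P\frac{|P|x_{Pj}}{m_{Pj}^3}\lesssim\tau^3\sum_P|P|^{3s-1}\le\tau^3\sum_P|P|^{s+1}\lesssim\tau^4.\tag{A.7}$$

*Step 2: linearization.* Let $|\nu|$ denote total mass. The factorial moments of multinomial counts are bounded by those of independent Poisson counts with the same means. Hence, for distinct atoms with $\pi_i(a),\pi_i(a')>0$ and $1\le k\le4$,

$$E|\nu_{ia}|^k\lesssim\pi_i(a)^{1-k},\qquad E|\nu_{ia}|^k|\nu_{ia'}|^k\lesssim\{\pi_i(a)\pi_i(a')\}^{1-k}.\tag{A.8}$$

Put $e_i=Y_i^*-\mathbf D_i^\top\boldsymbol\theta$. Given the times, the integrals of $\mathbf f_{iP}\mathbf f_{iP}^\top$, $\mathbf f_{iP}e_i$ and $\mathbf f_{iP}Y_i^*$ against $\nu_{ia}$ have $L^4$ norms $\lesssim|\nu_{ia}|$. This follows from C2–C4 and Minkowski's inequality. We use it together with (A.8) throughout.

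Let $H_{Pj}=E\hat H^{(k)}_{Pj}$. The measure $\sum_iw_{iaj}E\nu_{ia}$ is supported in $a$ and has mass at least $1/\kappa$. For a polynomial $f$ of degree less than $r$, Lagrange interpolation at points of $r$ non-adjacent atoms gives $\sum_{a\subset P}\inf_af^2\gtrsim|P|^{-1}\int_Pf^2$. By C2, therefore,

$$H_{Pj}\succeq c_*I\quad\text{for some }c_*=c_*(r,\kappa)>0.\tag{A.9}$$

Fix $P,j,k$ and drop these indices. Put $\mathbf s=3\sum_{i\in\mathcal F_k}\sum_{a\subset P}w_{ia}\int\mathbf f_ie_i\,d\nu_{ia}$. Both $\hat H-H$ and $\mathbf s$ are sums of independent centered terms. For $l=2,4$, the $l$th moments of these terms add up to $\lesssim\sum_{i,a}w_{ia}^l\pi_i(a)^{1-l}\lesssim m_{Pj}^{1-l}$. Thus

$$E\|\hat H-H\|_F^4+E\|\mathbf s\|^4\lesssim m_{Pj}^{-2}.\tag{A.10}$$

By (A.9), we always have $\|\hat K\|\lesssim1$ and $\|\hat K-H^{-1}\|\lesssim\|\hat H-H\|$. Moreover $\Pr(\hat K=0)\lesssim m_{Pj}^{-2}$.

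Let $\bar{\boldsymbol\theta}$ be the piecewise Taylor polynomial of $\boldsymbol\theta$, with coefficients $\vartheta$ on $P$. Its error on $P$ is $\lesssim|P|^s$, and $\|\vartheta\|\lesssim1$. We have

$$\hat\vartheta-\vartheta-H^{-1}\mathbf s=-\vartheta\,\mathbf 1\{\hat K=0\}+(\hat K-H^{-1})\mathbf s+3\hat K\sum_{i\in\mathcal F_k}\sum_{a\subset P}w_{ia}\int\mathbf f_i\mathbf D_i^\top(\boldsymbol\theta-\bar{\boldsymbol\theta})\,d\nu_{ia}.$$

The right side has second moment $\lesssim m_{Pj}^{-2}+|P|^{2s}\le\tau^2+|P|^{2s}$. Multiplying by $|P|$ and summing over the cells, we obtain

$$\hat{\boldsymbol\theta}_j^{(k)}=\bar{\boldsymbol\theta}+3\sum_{i\in\mathcal F_k}\boldsymbol\zeta_{ij}+\mathbf r_j^{(k)},\qquad E\|\mathbf r_j^{(k)}\|^2+\|\bar{\boldsymbol\theta}-\boldsymbol\theta\|^2\lesssim\tau^2.\tag{A.11}$$

Here $\boldsymbol\zeta_{ij}$ has $P$-block $|P|^{1/2}H_{Pj}^{-1}\sum_{a\subset P}w_{iaj}\int\mathbf f_{iP}e_i\,d\nu_{ia}$. It is centered and depends only on subject $i$.

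*Step 3: the covariance.* Put $\Sigma_j=\sum_iE\boldsymbol\zeta_{ij}\boldsymbol\zeta_{ij}^\top$ and $H_j=\bigoplus_PH_{Pj}$. Write $H_j\boldsymbol\zeta_{ij}=\mathbf a_{ij}+\mathbf b_{ij}$, where the two terms come from the parts $g_{ia}$ and $v_{iPj}$ of the weights.

For a vector $\mathbf z$ and an atom $a\subset P$, put $z_a=|P|^{1/2}\|\mathbf z_P\|/m_{Pj}$. By (A.8), property 2 and the Cauchy–Schwarz inequality,

$$E(\mathbf z^\top\mathbf a_{ij})^2\lesssim\Big(\sum_az_ag_{ia}\Big)^2+\sum_a\frac{z_a^2g_{ia}^2}{\pi_i(a)}\lesssim\sum_az_a^2g_{ia}.$$

Summing over $i$ gives $\sum_iE\mathbf a_{ij}\mathbf a_{ij}^\top\preceq CW_j$.

Given the covariates and times, $\mathbf b_{ij}$ is the centered version of $\mathbf y_{ij}$. Hence $E\mathbf b_{ij}\mathbf b_{ij}^\top\preceq E\mathbf y_{ij}\mathbf y_{ij}^\top$.

Let $\bar{\mathbf y}_{ij}=E(\mathbf y_{ij}\mid\mathbf D_i,\epsilon_i)$. When $N_i<\infty$, the vector $\mathbf y_{ij}$ is, given $(\mathbf D_i,\epsilon_i)$, a sum of $N_i$ i.i.d. vectors, each supported on a single block. Therefore

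$$E\mathbf y_{ij}\mathbf y_{ij}^\top=(1-N_i^{-1})E\bar{\mathbf y}_{ij}\bar{\mathbf y}_{ij}^\top+\Xi_{ij},\tag{A.12}$$

where $\Xi_{ij}\succeq0$ is block diagonal. When $N_i=\infty$, this holds with $\Xi_{ij}=0$. The $P$-block of $\Xi_{ij}$ has trace at most $E\|\mathbf y_{ij,P}\|^2\lesssim|P|v_{iPj}/m_{Pj}^2$. Hence $\sum_i\Xi_{ij}\preceq CW_j$.

Define

$$\Gamma_j=\sum_i(1-N_i^{-1})E\bar{\mathbf y}_{ij}\bar{\mathbf y}_{ij}^\top,\qquad V_j=H_j^{-1}\Gamma_jH_j^{-1},$$

so that $V_0=0$. We have shown that

$$\Sigma_j\preceq C(W_j+V_j).\tag{A.13}$$

Next, $E\|\bar{\mathbf y}_{ij,P}\|^2\lesssim|P|v_{iPj}^2/m_{Pj}^2$. Since $v_{iPj}\le x_{Pj}$ and $\sum_iv_{iP'j}\le m_{P'j}$, the blocks of $\Gamma_j$ satisfy

$$\|\Gamma_{j,PP'}\|_F\lesssim(|P||P'|)^{1/2}\,x_{Pj}/m_{Pj}.\tag{A.14}$$

By (A.6) and (A.7), for $j\ge1$,

$$\operatorname{tr}(W_{j-1}V_j)\lesssim\sum_P\frac{|P|^2x_{Pj}}{m_{P,j-1}m_{Pj}}\lesssim\tau^4,\qquad\|W_G\|_F^2\lesssim\tau^4.\tag{A.15}$$

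*Step 4: estimation of $V_j$.* By (A.12), $E\hat\Gamma_j$ is $\Gamma_j$ with its diagonal blocks removed. By (A.14), (A.6) and (A.7), those blocks have total squared norm $\lesssim\sum_P|P|^2x_{Pj}^2/m_{Pj}^2\lesssim\tau^4$.

Independence and (A.8) give

$$E\|\hat\Gamma_j-E\hat\Gamma_j\|_F^2\lesssim\sum_i\sum_{P\ne P'}E\|\mathbf y_{ij,P}\|^2\|\mathbf y_{ij,P'}\|^2\lesssim\sum_i\Big(\sum_P\frac{|P|v_{iPj}}{m_{Pj}^2}\Big)^2\le\sum_P\frac{|P|x_{Pj}}{m_{Pj}^3}.$$

The last inequality uses Jensen's inequality and $\sum_P|P|=1$. By (A.10) and (A.14),

$$E\|(\hat K_j-H_j^{-1})\Gamma_j\|_F^2\lesssim\sum_{P,P'}\frac{|P||P'|x_{Pj}^2}{m_{Pj}^3}\le\sum_P\frac{|P|x_{Pj}}{m_{Pj}^3}.$$

Now write

$$\hat V_j-V_j=\hat K_j(\hat\Gamma_j-\Gamma_j)\hat K_j+(\hat K_j-H_j^{-1})\Gamma_j\hat K_j+H_j^{-1}\Gamma_j(\hat K_j-H_j^{-1}).$$

From (A.7) we conclude that $E\|\hat V_j-V_j\|_F^2\lesssim\tau^4$. Lemma A.1 and (A.15) then give

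$$E\|M_jW_{j-1}M_j\|_F+E\|(I-M_j)V_j(I-M_j)\|_F\lesssim\tau^2\qquad(1\le j\le G).\tag{A.16}$$

*Step 5: the combined estimator.* Set $M_0=0$ and $M_{G+1}=I$. Unwinding the recursion gives

$$\tilde{\boldsymbol\theta}_G^{(k)}=\sum_{j=0}^G\Pi_j\hat{\boldsymbol\theta}_j^{(k)},\qquad\Pi_j=M_{G+1}\cdots M_{j+1}(I-M_j).$$

The $\Pi_j$ are contractions and add up to $I$. For $j\ge1$ we have $W_j\preceq W_{j-1}$, and hence

$$(I-M_j)W_j(I-M_j)\preceq2W_j+2M_jW_{j-1}M_j.$$

The Frobenius norm is monotone on positive semidefinite matrices. So (A.13) gives

$$\|\Pi_j\Sigma_j\Pi_j^\top\|_F\lesssim\|M_{j+1}W_jM_{j+1}\|_F+\|M_jW_{j-1}M_j\|_F+\|(I-M_j)V_j(I-M_j)\|_F,$$

where only the first term is present for $j=0$. Put $\Omega=9(G+1)\sum_j\Pi_j\Sigma_j\Pi_j^\top$. By (A.15) and (A.16),

$$E\|\Omega\|_F\lesssim G^2\tau^2=\delta_n^2.$$

By (A.11), we can write $\tilde{\boldsymbol\theta}_G^{(k)}=\boldsymbol\theta+\mathbf e_k+\mathbf r_k$, where

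$$\mathbf e_k=3\sum_{i\in\mathcal F_k}\sum_j\Pi_j\boldsymbol\zeta_{ij},\qquad E\|\mathbf r_k\|^2\lesssim\delta_n^2.$$

Condition on the fold labels and on the data of fold 0. The pairs $(\mathbf e_1,\mathbf r_1)$ and $(\mathbf e_2,\mathbf r_2)$ are then independent. Each $\mathbf e_k$ is centered, with covariance at most $\Omega$.

Let $\mathcal C$ act on the first $p$ components, and put $f=\mathcal C\boldsymbol\beta$. Then

$$\begin{aligned}\hat T_n-\|f\|^2={}&\langle f,\mathcal C(\mathbf r_1+\mathbf r_2)\rangle+\langle\mathcal C\mathbf r_1,\mathcal C\mathbf r_2\rangle\\&+\langle f+\mathcal C\mathbf r_1,\mathcal C\mathbf e_2\rangle+\langle\mathcal C\mathbf e_1,f+\mathcal C\mathbf r_2\rangle+\langle\mathcal C\mathbf e_1,\mathcal C\mathbf e_2\rangle.\end{aligned}$$

The first line has expected absolute value $\lesssim\delta_n\|f\|+\delta_n^2$. Each of the next two terms has expected absolute value at most

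$$E\big\{\|\Omega\|_F^{1/2}(\|f\|+\|\mathbf r_k\|)\big\}\lesssim\delta_n(\|f\|+\delta_n).$$

The last term has conditional second moment at most $\|\Omega\|_F^2$, so its expected absolute value is $\lesssim\delta_n^2$. ∎

### A.4 Technical details for Sections 2.4 and 3

#### Proof of Corollary 2.4

(i) The variable $\mathsf n(B)$ is a sum of independent variables with values in $[0,1]$. Chernoff's bound gives $\Pr\{\bar{\mathsf n}(B)>2\mathsf n(B)+8y\}\le e^{-y}$. At most $h^{-k}$ patches consist of $k$ intervals of length $h$. Take $y=k\{2\log(1/h)+t\}$ with $t\ge1$. By a union bound, with probability at least $1-4e^{-t}$ every patch satisfies

$$\bar{\mathsf n}(B)\le2\mathsf n(B)+8h^{-1}|B|\{2\log(1/h)+t\}.$$

Every packing has $\sum_lh_l^{4s-2}|B_l|^2\{2\log(1/h_l)+t\}^2\lesssim t^2$. On this event, a packing with $\mathsf n$-cost at most 1 therefore has $\bar{\mathsf n}$-cost $\lesssim t^2$. Applying (A.1) to $\bar{\mathsf n}$ gives $\rho_n^2\lesssim t\bar\rho_n^2$.

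Conversely, fix a packing with $\bar{\mathsf n}$-cost at most 1 and gain at least $\bar\rho_n^2/2$. Since $E\mathsf n(B)^2\le2\bar{\mathsf n}(B)^2+1$, its expected $\mathsf n$-cost is at most 3. Markov's inequality and (A.1) complete the proof.

(ii) The upper bound is the Cauchy–Schwarz inequality. For the lower bound, fix a packing and put $p_l=\Pr(\mathscr I\cap B_l\ne\emptyset)$. If some $p_l=0$, then $\bar\rho_n$ is bounded away from zero and there is nothing to prove.

Otherwise let $D=\sum_l(|B_l|/p_l)^2$. Replace $h_l$ by the largest dyadic length with $h_l^{2s}\le|B_l|/(np_l^2\sqrt D)$. For large $n$ this is again a packing. Its cost is at most 1 and its gain is at least $4^{-s}\sqrt D/n$. The last assertion follows from part (i) and Theorem 2.1. ∎

**Lemma A.2.** *Let $\phi$ be positive and nondecreasing on $(0,1]$. Suppose that $\mathsf n(B)\gtrsim\phi(|B|)$ for all patches, and that $\mathsf n(Q)\lesssim\phi(|Q|)$ for all dyadic intervals. Then*

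$$\rho_n^2\asymp\varrho:=\sup_{0<x\le1}\min\{x^{2s},\ \sqrt x/\phi(x)\}.$$

*The same holds for $\bar{\mathsf n}$ and $\bar\rho_n$.*

*Proof.* For dyadic $x$, apply (A.1) to the packing that consists of all dyadic intervals of length $x$. This gives $\rho_n^2\gtrsim\min\{x^{2s},\sqrt x/\phi(x)\}$. Rounding a general $x$ down to a dyadic length loses only a constant.

For the upper bound, the patches with $h^{2s}\le\varrho$ have total gain at most $\varrho$. Any other patch has $|B|^{2s}>\varrho$, so $|B|\lesssim\varrho^2\mathsf n(B)^2$. By the Cauchy–Schwarz inequality, the total gain of these patches is at most $(\sum_lh_l^{4s}|B_l|)^{1/2}\lesssim\varrho$. ∎

For $\phi(x)=n(\ell+x)$ with $0\le\ell\le1$, the supremum is attained up to constants at $x=\max\{\ell,n^{-2/(4s+1)}\}$. This gives

$$\varrho\asymp\min\{(n\sqrt\ell)^{-1},\ n^{-4s/(4s+1)}\}.\tag{A.17}$$

#### Proof of Corollary 3.1

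Let $x=|B|$ and condition on $\ell_i$. The variable $|\mathscr I_i\cap B|$ has mean $\ell_ix$ and is at most $\min(\ell_i,x)$. By concavity,

$$E\{\pi_i(B)\mid\ell_i\}\ge\min\{N\ell_ix,\ \max(\ell_i,x)\}.$$

For an interval $B$, the reverse inequality holds up to a factor 2. Since $N\ell_i\ge1$, the right side equals $N\ell_ix$ for $x\le1/N$, and equals $\max(\ell_i,x)$ otherwise.

Lemma A.2 therefore applies with $\phi(x)=\min\{nN\ell x,\ n(\ell+x)\}$. The supremum is the larger of the two suprema obtained from the terms of this minimum. Both are given by (A.17), the first with $(n,\ell)$ replaced by $(nN\ell,0)$. ∎

#### Proof of Corollary 3.2

Here $\bar{\mathsf n}(B)=n(\sup B)^\mu$. Choose $K\ge1$ with $2^{K(2s+\mu)}\asymp n$, and put $D=\sum_{k=1}^K2^{2k(\mu-1)}$. It suffices to show that $\bar\rho_n^2\asymp\sqrt D/n$.

The patches inside $[0,2^{-K}]$ have total gain at most $2^{-K(2s+1)}\lesssim\sqrt D/n$. For $k\le K$, the patches with $\sup B\in(2^{-k},2^{1-k}]$ have total length at most $2^{1-k}$. So the remaining patches satisfy $\sum_l\{|B_l|/\bar{\mathsf n}(B_l)\}^2\le4D/n^2$. The Cauchy–Schwarz inequality gives the upper bound.

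For the lower bound, take $B_k=[2^{-k},2^{1-k})$ for $k\le K$, with $h_k^{2s}\asymp2^{k(2\mu-1)}/(n\sqrt D)$. This quantity is at most $2^{k\mu}/n\lesssim2^{-2sk}$, so we may choose $h_k\le|B_k|$. The cost is bounded and the gain is of order $\sqrt D/n$. Now apply (A.1). ∎

#### Proof of Corollary 3.3

Lemma A.2 applies with $\phi(x)=n_1+nx$, and (A.17) gives the rate.

For the second claim, fix a smooth nonzero $\psi\perp\mathcal V$ with $|\psi|\le1$. Take $\beta=A\psi$ and $\epsilon_i=\xi_i\psi$, with independent standard normal $\xi_i$. Label the complete curves $1,\dots,n_1$, and let $i(t)$ be the subject whose short window contains $t$. The pointwise least-squares estimator is

$$\hat\beta(t)=\frac{\psi(t)}{n_1+1}\Big\{(n_1+1)A+\sum_{i\le n_1}\xi_i+\xi_{i(t)}\Big\}.$$

It depends on $A$ only through a $N\big((n_1+1)A,\,n_1\big)$ variable that is independent of the $\xi_{i(t)}$. Its laws under $A$ and under $0$ are therefore within total variation distance $2A\sqrt{n_1}$. Taking $A=c/\sqrt{n_1}$ with $c$ small proves the claim. ∎
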